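\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\db}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\weight}{\mathsf{weight}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbb{I}}

\title{Sharp Limits on the Failure of\\ Singling-Out Security to Compose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\thispagestyle{empty}

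\begin{abstract}
Cohen and Nissim proposed security against predicate singling out (PSO security) as a necessary condition for anonymization under the GDPR. They showed that it does not compose: two PSO-secure releases about $n$ i.i.d.\ rows can together reveal a row of $\Theta(n)$ bits. We determine how far this failure can go.

Our main result is a composition theorem. Take a constant number $t\ge2$ of non-interactive mechanisms, fixed in advance and run on the same dataset with independent coins. Suppose that each is PSO secure in the original sense, that is, for all data distributions and against unbounded adversaries. Then, however long the rows are, the joint release allows isolation by a predicate of weight at most $2^{-m}$ with only negligible probability once
\[
m\ \ge\ (t-1)\,n\left(\log_2\frac{n^2}{\log_2 n}-O(1)\right).
\]
This threshold is sharp. If the $O(1)$ is replaced by a function tending to infinity, however slowly, then $t$ runs of one efficient PSO-secure mechanism can reveal a uniformly random row of that length.

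To first order, all rows share this one budget of $2(t-1)n\log_2 n$ bits. Hence constantly many such releases cannot single out a constant fraction of the rows by predicates of negligible weight. Two releases can single out any number $o(n)$ of rows, and any number of releases tending to infinity can single out all of them.

We also find the threshold for exact counts. Under the original definition, which covers both low-weight and high-weight predicates, $O(\log n/\log\log n)$ adaptive counts are secure, and $\omega(\log n/\log\log n)$ fixed counts can be insecure. This corrects a statement in the preliminary version of Cohen and Nissim's paper that $O(\log n)$ counts are secure. We prove that statement for low-weight predicates.
\end{abstract}
\end{titlepage}

\tableofcontents
\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

The General Data Protection Regulation (GDPR) stops applying to data once it has been made anonymous. Its Recital~26 names \emph{singling out} as a means of identification that must be taken into account. Cohen and Nissim~\cite{CN19,CN20} turned this requirement into a mathematical one, security against predicate singling out. Its legal significance is developed in~\cite{ACNW21}.

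A test of this kind is applied to one release at a time, while the same people appear in many releases. It is well known that releases which look harmless separately can be damaging together~\cite{GKS08}. Differential privacy~\cite{DMNS06} answers this concern with a composition theorem. For PSO security, Cohen and Nissim gave counterexamples instead.

\paragraph{From counterexamples to a composition theorem.}
A counterexample shows that something is lost when releases are combined, but it does not say how much. Could two PSO-secure releases expose an arbitrarily long record? Could they expose everyone in the dataset? For mechanisms that are fixed in advance and use independent coins, we show that the answer to both questions is no. PSO security by itself limits the damage, and we locate the limit.

Later work has strengthened the attacks on $k$-anonymity so that they single out many rows at once~\cite{Coh22}, reformulated the definition~\cite{CKM24}, and derived bounds on singling out from $f$-differential privacy~\cite{KGK25} or from short transcripts~\cite{Huh26}. Blanc, Pires and Pitassi~\cite{BPP25} take strong composition as one of several axioms and show that these axioms lead back to differential privacy. We know of no earlier bound on the joint release of arbitrary mechanisms about one dataset that assumes only their PSO security.

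\subsection{Singling out and its failure to compose}

A dataset $\db=(x_1,\dots,x_n)$ is drawn i.i.d.\ from a distribution $D$. An adversary sees the output of a mechanism $M(\db)$ and names a predicate. The predicate \emph{isolates} if exactly one row satisfies it. Its \emph{weight} is the probability that a fresh sample from $D$ satisfies it. An isolating predicate of weight $2^{-m}$ can be thought of as an $m$-bit description of one person in the dataset.

Predicates of weight near $1/n$ often isolate by luck. PSO security therefore concerns two ranges of weights in which luck does not help: negligible weights, and weights $\omega(\log n/n)$. In these ranges isolation must have negligible probability, for every $D$ and every adversary. The journal version~\cite{CN20} keeps only the low-weight condition. Our composition theorem and the example that matches it hold under either version.

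Cohen and Nissim give two examples in which composition fails. In one, $\omega(\log n)$ exact counts, each secure, allow a row to be singled out~\cite[Theorem~4.6]{CN19}. In the other, a first mechanism publishes a key extracted from some of the rows, and a second uses that key to encrypt another row. Together they reveal a row of $m\le n/8$ bits~\cite[Theorem~4.9]{CN19}. The second example builds on work of Nissim, Smith, Steinke, Stemmer and Ullman on post hoc generalization~\cite{NSSSU18}. There the key is the order of the rows, which can supply at most $\log n!\approx n\log n$ bits.

\subsection{Our contributions}

\subsubsection{A composition theorem and a matching example}

Throughout, \emph{composition} means running non-interactive mechanisms, fixed in advance, on the same dataset with independent coins. Logarithms are in base two, and
\[
L(n)\triangleq\log\frac{n^2}{\log n}.
\]

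\noindent{\bf Corollaries~\ref{cor:upper} and~\ref{cor:lower}} (informal). Let $t\ge2$ be constant and let $m=\omega(\log n)$.
\begin{itemize}
\item If $m\ge(t-1)n(L(n)-O(1))$, then no composition of $t$ PSO-secure mechanisms allows isolation at weight $2^{-m}$, except with negligible probability.
\item If $m\le(t-1)n(L(n)-\omega(1))$, then $t$ runs of some PSO-secure mechanism reveal a uniformly random $m$-bit row, except with negligible probability.
\item For isolating $r\le n$ different rows, each at weight $2^{-m}$, the threshold is
$rm=(2\pm o(1))(t-1)n\log n$.
\end{itemize}

So the $n/8$ in the two-mechanism example can be raised to $(2-o(1))n\log n$, and no pair of PSO-secure mechanisms improves the constant $2$. It is not evident that there should be any such constant. The definition does not restrict the length of the rows or of the output, and it tolerates arbitrary polynomial factors in the adversary's success. For example, publishing the first $100\log n$ bits of \emph{every} row is secure against low-weight predicates.

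These statements come from a non-asymptotic bound, Theorem~\ref{thm:main}. In that bound the weights at which the mechanisms are secure multiply. Each release after the first costs a further factor of roughly $(\log(1/\delta)/n^2)^n$, where $\delta$ is the failure probability of a single release. Remark~\ref{rem:tight} gives a range of parameters in which this factor is optimal up to $2^{O(n)}$.

The proof exploits the fact that PSO security holds for all distributions. Imagine the dataset hidden in a pool of $s$ samples, and tell the adversary every entry of the pool but one. This adversary is almost an ordinary PSO adversary for a different distribution: pick a random entry of the pool, and redraw it if it is the unknown one. The only discrepancy is between sampling with and without replacement. It costs a factor $e^{n^2/s}$, which is polynomial when $s=\Omega(n^2/\log n)$. Hence no release says much about any one entry, even given all the others. Given the pool, the releases are correlated only through the choice of the $n$ entries that form the dataset, and that choice has at most $s^n$ values.

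Running an algorithm on the uniform distribution over a fixed pool is a familiar device~\cite{BNSV15}, and restricting to a domain of quadratic size is used in~\cite{BPP25}. Here the pool is what replaces the worst-case guarantee on which composition proofs normally rely.

\subsubsection{The number of secure counts}

Section~4.3.1 of~\cite{CN19} states that $O(\log n)$ adaptive counts are PSO secure, on the grounds that they have polynomially many possible answers. However, $k$ counts can have $(n+1)^k$ answers, so this argument covers only constant $k$. We show that the conclusion is true for low-weight predicates and false for the definition as given there (Theorem~\ref{thm:counts}). Under that definition the threshold is $\log n/\log\log n$. The attack uses classical coin weighing~\cite{ER63} to find a large region that contains no rows. An exchange argument shows that adaptive queries do no better, up to a constant factor.

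\subsection{Implication for the GDPR}

Our theorem does not make PSO security a sufficient standard of anonymity. A description of $n\log n$ bits is far more than is needed to identify a person. What the theorem bounds is the extent of the harm. In the i.i.d.\ model, composing a constant number of releases that each pass the test cannot lead to a constant fraction of the people being singled out by negligible-weight predicates. This is all that can be promised about their number. Two releases can expose any vanishing fraction, and any number of releases that grows with $n$ can expose everyone. A standard that approves releases one at a time must therefore also account for how many there are.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
Rows belong to $X=\zo^d$, where $d=d(n)$ is arbitrary, and $U_d$ is the uniform distribution on $X$. We write $[n]=\{1,\dots,n\}$, and $\ind_G$ for the indicator of $G$. A function is negligible if it is $n^{-\omega(1)}$. Except in Section~\ref{sec:counts}, a mechanism is a randomized map from $X^n$ to a finite set, and $M(y\mid\db)$ is the probability that $M(\db)=y$. The \emph{composition} $(M_1,\dots,M_t)$ outputs $(M_1(\db),\dots,M_t(\db))$, using independent coins.

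An adversary is any randomized function of the output. It may depend on $n$, $M$ and $D$. To bound its success for a given $D$, we may fix its coins and assume that it is deterministic. We do so without further comment.

\subsection{Preliminaries from predicate singling out}

For a predicate $p:X\to\zo$, let $\weight_D(p)=\E_{x\sim D}[p(x)]$. We say that $p$ \emph{isolates} a row of $\db$ if $\sum_ip(x_i)=1$. Let
\[
\Succ^{\A,M}_{\le w}(n,D)=\Pr_{\db\sim D^n,\ p\gets\A(M(\db))}\bigl[p\text{ isolates a row of }\db\text{ and }\weight_D(p)\le w\bigr],
\]
and define $\Succ^{\A,M}_{\ge w}$ in the same way.

\begin{definition}[PSO security~\cite{CN19}]
\label{def:pso}
$M$ is \emph{$(w,\delta)$-secure} if $\Succ^{\A,M}_{\le w}(n,D)\le\delta$ for all $\A$ and $D$. It is \emph{low-weight PSO secure} if for every negligible $w$ it is $(w,\delta)$-secure for some negligible $\delta$. It is \emph{PSO secure} if, in addition, $\sup_{\A,D}\Succ^{\A,M}_{\ge w}(n,D)$ is negligible for every $w=\omega(\log n/n)$.
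\end{definition}

Definition~3.6 of~\cite{CN19} compares the adversary with a baseline that does not see the output. The baseline is negligible in both ranges of weights, so that definition of PSO security is equivalent to ours.

We also consider attacks on several rows, as in~\cite{CN19,Coh22}. A list of predicates $(p_1,\dots,p_r)$ \emph{matches} $\db$ if there are distinct indices $i_1,\dots,i_r$ with $p_a(x_{i_a})=1$ for all $a$. Predicates that isolate different rows match $\db$. An adversary \emph{fully singles out} if, with probability $1-\negl(n)$, it outputs $n$ predicates of negligible weight that isolate different rows.

\subsection{Preliminaries from randomness extraction}

We use the Leftover Hash Lemma~\cite{HILL99} in a form restricted to an event. The usual proof applies and is given in Appendix~\ref{app:lhl}.

\begin{lemma}
\label{lem:lhl}
Let $V$ be a random vector in $\F_2^N$, and let $G$ be an event with $\Pr[G\text{ and }V=v]\le2^{-\kappa}$ for all $v$. Let $H\in\F_2^{\ell\times N}$ and $U\in\F_2^\ell$ be uniform, independent of each other and of $(V,G)$. Then for every function $\psi$ with values in $[-1,1]$,
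\[
\bigl|\E[\ind_G\,\psi(H,HV)]-\E[\ind_G\,\psi(H,U)]\bigr|\le2^{(\ell-\kappa)/2}.
\]
\end{lemma}

\section{A composition theorem for PSO security}
\label{sec:upper}

\begin{theorem}
\label{thm:main}
For $j\in[t]$, let $M_j$ be $(w_j,\delta_j)$-secure, where $0<w_j\le1$, and let $M=(M_1,\dots,M_t)$. For an integer $s\ge2n$, put
\[
w^*=\prod_{j=1}^tw_j
\qquad\text{and}\qquad
\delta^*=s\sum_{j=1}^t\left(e^{n^2/s}\delta_j+(n+1)w_j\right).
\]
\begin{enumerate}
\item[(a)] For every $v\ge0$, the mechanism $M$ is $\bigl(v,\ \delta^*+s^{(t-1)n+1}\,v/w^*\bigr)$-secure.
\item[(b)] Let $0<\eta\le1/2$ and $u=\eta^{t+1}w^*/s$. Let $\db\sim D^n$ for any $D$, and let an adversary who sees $M(\db)$ output a list $(p_1,\dots,p_r)$, with $r\ge1$ of its choice. Then
\[
\Pr\left[\text{the list matches }\db\text{ and }\prod_{a=1}^r\weight_D(p_a)\le u^r\,s^{-(t-1)n}\right]\le\delta^*+(st+2)\eta .
\]
\end{enumerate}
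\end{theorem}

The point of part~(b) is that the factor $s^{-(t-1)n}$ appears only once, however many rows are attacked.

\subsection{Hiding the dataset in a pool}

Fix $D$. We generate the dataset in two steps. First draw a \emph{pool} $\z=(z_1,\dots,z_s)\sim D^s$. Then draw an independent, uniformly random injection $I:[n]\to[s]$ and let $\db=\z_I=(z_{I(1)},\dots,z_{I(n)})$. Clearly $\db\sim D^n$. Let $\y=(y_1,\dots,y_t)\gets M(\db)$. The distribution of $y_j$ given the pool is
\[
g_j(y\mid\z)\triangleq\E_I\bigl[M_j(y\mid\z_I)\bigr].
\]

For a function $g$ on $X^s$ and a set $R\subseteq[s]$, let $\E_Rg$ be the function obtained by averaging over the coordinates in $R$, drawn independently from $D$. It does not depend on those coordinates. We write $\E_k$ for $\E_{\{k\}}$. Note that $\E_Rg_j(\cdot\mid\z)$ is a probability distribution for every $\z$.

Call $(\z,y)$ \emph{typical for $M_j$} if
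\begin{equation}
\label{eq:typical}
g_j(y\mid\z)\le\frac1{w_j}\,\E_kg_j(y\mid\z)\qquad\text{for every }k\in[s].
\end{equation}
The first claim is the only place where security is used.

\begin{claim}
\label{clm:typical}
The pair $(\z,y_j)$ is typical for $M_j$ except with probability $s\bigl(e^{n^2/s}\delta_j+(n+1)w_j\bigr)$.
\end{claim}

\begin{proof}
We drop the subscript $j$. Fix $k$ and condition on the other entries $\z_{-k}$. Let $Z\subseteq X$ be the set of their values. For each output $y$, let $B_y\subseteq X$ be the set of values of $z_k$ for which~\eqref{eq:typical} fails at $k$. By Markov's inequality, $D(B_y)\le w$. This also holds when $\E_kg(y\mid\z)=0$, since then $D(B_y)=0$. We split the event $z_k\in B_y$ into three cases.

\emph{Case 1: $k$ is not in the image of $I$.} Given such an $I$, the output is independent of $z_k$. This case has probability at most $w$.

\emph{Case 2: $k$ is in the image of $I$ and $z_k\in B_y\cap Z$.} Then $z_k$ is an element of $Z$ whose mass under $D$ is at most $w$. These elements have total mass at most $sw$. Independently, $k$ is in the image of $I$ with probability $n/s$. This case has probability at most $nw$.

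\emph{Case 3: $k$ is in the image of $I$ and $z_k\in B_y\setminus Z$.} Define a distribution $D'$ on $X$ as follows. Choose a uniform label $l\in[s]$. Return $z_l$ if $l\ne k$, and a fresh sample from $D$ if $l=k$. Let $\A'$ map $y$ to the indicator of $B_y\setminus Z$. Under $D'$ this predicate has weight at most $w/s\le w$.

Draw $n$ independent rows from $D'$. Since $s\ge2n$, their labels are distinct with probability
\[
\prod_{i=0}^{n-1}\left(1-\frac is\right)\ \ge\ \prod_{i=0}^{n-1}e^{-2i/s}\ \ge\ e^{-n^2/s}.
\]
Conditioned on this, the labels and the rows have the same joint distribution as $(I,\z_I)$ given $\z_{-k}$. In Case~3 the predicate $\A'(y)$ isolates a row of $\z_I$, because $z_k$ satisfies it and all other rows lie in $Z$. Therefore
\[
e^{-n^2/s}\cdot\Pr[\text{Case 3}]\ \le\ \Succ^{\A',M}_{\le w}(n,D')\ \le\ \delta .
\]
Add the three cases, average over $\z_{-k}$, and take a union bound over $k$.
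\end{proof}

The second claim says that the releases are not too far from independent given the pool.

\begin{claim}
\label{clm:decouple}
For all $\z$ and $\y$, \ $\Pr[\y\mid\z]\le s^{(t-1)n}\prod_jg_j(y_j\mid\z)$.
\end{claim}

\begin{proof}
Let $K\le s^n$ be the number of injections. Keeping only the diagonal terms of the sum,
\[
\prod_jg_j(y_j\mid\z)=\frac1{K^t}\sum_{I_1,\dots,I_t}\prod_jM_j(y_j\mid\z_{I_j})
\ \ge\ \frac1{K^t}\sum_I\prod_jM_j(y_j\mid\z_I)=\frac{\Pr[\y\mid\z]}{K^{t-1}}.
\]
The last equality uses the independence of the coins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $p_\y$ be the adversary's predicate on input $\y$, and let $Y$ be the set of $\y$ with $\weight_D(p_\y)\le v$. Let $T$ be the event that $(\z,y_j)$ is typical for $M_j$ for every $j$. By Claim~\ref{clm:typical}, $\Pr[\neg T]\le\delta^*$. For each $k\in[s]$, Claim~\ref{clm:decouple} and~\eqref{eq:typical} give
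\begin{align*}
\Pr[T,\ \y\in Y,\ p_\y(z_k)=1]
&\le\frac{s^{(t-1)n}}{w^*}\sum_{\y\in Y}\E_\z\Bigl[p_\y(z_k)\prod_j\E_kg_j(y_j\mid\z)\Bigr]\\
&=\frac{s^{(t-1)n}}{w^*}\sum_{\y\in Y}\weight_D(p_\y)\,\E_\z\Bigl[\prod_j\E_kg_j(y_j\mid\z)\Bigr]
\ \le\ \frac{s^{(t-1)n}\,v}{w^*}.
\end{align*}
The equality holds because the product does not depend on $z_k$. The last step holds because the product sums to $1$ over all $\y$. A predicate that isolates a row of $\db$ is satisfied by some $z_k$, so a union bound over $k$ finishes the proof.
\end{proof}

\subsection{From one row to many}

For part~(b) we need a version of~\eqref{eq:typical} for all sets of coordinates at once. There are too many sets for a union bound. Nor can we iterate~\eqref{eq:typical}, since averaging over one coordinate leads outside the typical set. We first prune the typical set, in the way one passes to a subgraph of large minimum degree.

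\begin{claim}
\label{clm:prune}
Let $g:X^s\to[0,\infty)$ and $w,\eta>0$. Let $G$ be the set of $\z$ with $g(\z)\le\E_kg(\z)/w$ for all $k$. There is a set $G'\subseteq G$ such that $\E_\z[g\,\ind_{G\setminus G'}]\le s\eta\,\E_\z[g]$ and
\[
g(\z)\le(\eta w)^{-|R|}\,\E_Rg(\z)\qquad\text{for all }\z\in G'\text{ and }R\subseteq[s].
\]
\end{claim}

\begin{proof}
A \emph{$k$-line} is the set of all $\z$ with a given value of $\z_{-k}$. Start with $G'=G$. As long as some $k$-line meets $G'$ and has $\E_k[g\,\ind_{G'}]<\eta\,\E_kg$, remove that line from $G'$. The process ends because $X^s$ is finite.

Each line is removed at most once. Removing it lowers $\E_\z[g\,\ind_{G'}]$ by at most $\eta\,\E_\z[g\,\ind_{\text{line}}]$. For each of the $s$ values of $k$, the $k$-lines partition $X^s$. So the total loss is at most $s\eta\,\E_\z[g]$.

Let $h=g\,\ind_{G'}$ for the final set $G'$. On $G'$ we have $h=g\le\E_kg/w\le\E_kh/(\eta w)$, and outside $G'$ we have $h=0$. Thus $h\le\E_kh/(\eta w)$ \emph{everywhere}, for every $k$. Averaging preserves pointwise inequalities, so this can be iterated. It gives $h\le(\eta w)^{-|R|}\E_Rh\le(\eta w)^{-|R|}\E_Rg$.
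\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each $j$ and $y$, apply Claim~\ref{clm:prune} to $g_j(y\mid\cdot)$ with $w=w_j$, and call the resulting set $G'_j(y)$. The probability that $(\z,y_j)$ is typical but $\z\notin G'_j(y_j)$ is at most $\sum_ys\eta\,\E_\z[g_j(y\mid\z)]=s\eta$. Let $T'$ be the event that $\z\in G'_j(y_j)$ for all $j$. Then $\Pr[\neg T']\le\delta^*+st\eta$.

Let $Y_r$ be the set of $\y$ on which the adversary outputs a list $(p_{\y,1},\dots,p_{\y,r})$ of length $r$ whose weights have product at most $u^rs^{-(t-1)n}$. Fix distinct $k_1,\dots,k_r\in[s]$, and let $R$ be the set of these indices. By Claims~\ref{clm:decouple} and~\ref{clm:prune},
\begin{align*}
&\Pr[T',\ \y\in Y_r,\ p_{\y,a}(z_{k_a})=1\text{ for all }a]\\
&\qquad\le\frac{s^{(t-1)n}}{(\eta^tw^*)^r}\sum_{\y\in Y_r}\E_\z\Bigl[\prod_ap_{\y,a}(z_{k_a})\prod_j\E_Rg_j(y_j\mid\z)\Bigr]\\
&\qquad=\frac{s^{(t-1)n}}{(\eta^tw^*)^r}\sum_{\y\in Y_r}\prod_a\weight_D(p_{\y,a})\cdot\E_\z\Bigl[\prod_j\E_Rg_j(y_j\mid\z)\Bigr]
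\ \le\ \left(\frac{u}{\eta^tw^*}\right)^r=\left(\frac\eta s\right)^r.
\end{align*}
A list that matches $\db$ is satisfied at some such tuple of indices, and there are at most $s^r$ tuples. Summing over $r\ge1$ gives at most $\sum_r\eta^r\le2\eta$.
\end{proof}

\subsection{Asymptotic consequences}

\begin{corollary}
\label{cor:upper}
Let $t\ge2$ be constant, let $M_1,\dots,M_t$ be low-weight PSO secure, and let $M=(M_1,\dots,M_t)$.
\begin{enumerate}
\item[(a)] If $m\ge(t-1)n(L(n)-C)$ for a constant $C$, then $M$ is $(2^{-m},\negl(n))$-secure.
\item[(b)] Suppose that $m=\omega(\log n)$ and $rm\ge(2+\gamma)(t-1)n\log n$ for a constant $\gamma>0$. Then an adversary who sees $M(\db)$ outputs $r$ predicates of weight at most $2^{-m}$ that match $\db$ with only negligible probability, uniformly over adversaries and distributions.
\end{enumerate}
In particular, (b) applies to every $r=\Omega(n)$ and every negligible bound on the weights. So no adversary fully singles out against $M$.
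\end{corollary}

\begin{proof}
For (a), take $s=\lfloor2^{-C-1}n^2/\log n\rfloor$ and $w_j=2^{-\sqrt n}$. The $\delta_j$ are negligible and $e^{n^2/s}=n^{O(1)}$, so $\delta^*$ is negligible. With $v=2^{-m}$, the other term in Theorem~\ref{thm:main}(a) is at most $s\,2^{t\sqrt n-(t-1)n}$.

For (b), take $s=n^2$ and $w_j=\eta=2^{-cm}$, where $c=\gamma/((2+\gamma)(2t+2))$. Then $\delta^*+(st+2)\eta$ is negligible. For large $n$ we have $u=2^{-(2t+1)cm}/n^2\ge2^{-\gamma m/(2+\gamma)}$. Also $s^{-(t-1)n}\ge2^{-2rm/(2+\gamma)}$ by assumption. Hence $u^rs^{-(t-1)n}\ge2^{-rm}$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

\subsection{Reflections on the assumptions}

Security for \emph{all} distributions is essential. Let the rows be uniform in the field $GF(2^d)$, and fix $a\notin\{0,1\}$. Each of $x_1+x_2$ and $x_1+ax_2$ is independent of every single row. On this distribution, either release allows isolation at weight $w$ with probability at most $nw$. Together they reveal $x_1$, however large $d$ is.

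It is also essential that the mechanisms be fixed in advance. As in~\cite{NSSSU18}, we use the order of the rows. Let $M_1$ output the permutation that sorts them, with ties broken at random. This is independent of the multiset of rows, so $M_1$ is PSO secure. For a permutation $\sigma$, let $M_2^\sigma$ output $\db$ if the rows are distinct and sorted by $\sigma$, and $\bot$ otherwise. It outputs $\db$ with probability at most $1/n!$, so it too is PSO secure. Choosing $\sigma=M_1(\db)$ reveals every dataset with distinct rows.

Finally, the adversary $\A'$ in Claim~\ref{clm:typical} is inefficient. We claim nothing about mechanisms that are secure only against efficient adversaries.

\section{Can the composition theorem be improved?}
\label{sec:lower}

We now construct a single mechanism whose repeated runs meet the bounds of Corollary~\ref{cor:upper}. As in~\cite{NSSSU18,CN19}, randomness in the data hides a message. The mechanism does not know $D$, so it must check that this randomness is present. It does so by counting collisions, as is standard in distribution testing~\cite{GR00}.

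The \emph{tag} $\tau_i$ of row $i$ consists of its first $b$ bits. Row $i$ is a \emph{repeat} if $\tau_i=\tau_j$ for some $j<i$. Let
\[
\lambda=n^2/2^b\qquad\text{and}\qquad\ell=n(b-18).
\]
The message is an arbitrary function $f:X^n\to\zo^h$ of the dataset.

\begin{center}
\fbox{\begin{minipage}{.75\linewidth}
\textbf{Mechanism $M_f$}\\[2pt]
\textbf{input:} $\db$\\[2pt]
\textbf{if} more than $2\lambda$ rows are repeats \textbf{then} return $\bot$;\\
$V\gets(\tau_1,\dots,\tau_n,f(\db))\in\F_2^{nb+h}$;\\
sample a uniform matrix $H\in\F_2^{\ell\times(nb+h)}$;\\
return $(H,HV)$
\end{minipage}}
\end{center}

\begin{theorem}
\label{thm:lower}
Let $n$ be sufficiently large, $b\le d$, and $\log n\le\lambda\le n/\log n$. The following hold for every $f$.
\begin{enumerate}
\item[(a)] For all $D$, $\A$ and $w$, the probability that $\A(M_f(\db))$ has weight at most $w$ and is satisfied by at least one row is at most $2nw+2e^{-\lambda}$.
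\item[(b)] If $\lambda=\omega(\log n)$, then $M_f$ is PSO secure.
\item[(c)] If $D=U_d$ and $h\le(t-1)nb-19tn$, then $f(\db)$ can be computed in polynomial time from $t$ independent runs of $M_f(\db)$, except with probability $e^{-\lambda/3}+2^{-n}$.
\end{enumerate}
\end{theorem}

\subsection{One run hides every small set of rows}

Fix $D$, and let $\pi(\tau)$ be the probability of the tag $\tau$ under $D$. Put
\[
W=\sum_{j\text{ not a repeat}}(n-j)\,\pi(\tau_j).
\]
Let $G$ be the event that there are at most $2\lambda$ repeats and $W\le5\lambda$. It depends only on the tags.

\begin{claim}
\label{clm:certify}
$\Pr[M_f(\db)\ne\bot\text{ and }\neg G]\le e^{-\lambda}$.
\end{claim}

\begin{proof}
Let $\rho_i$ indicate that row $i$ is a repeat, and let $\mu_i=\E[\rho_i\mid\tau_1,\dots,\tau_{i-1}]$. Then $\mu_i$ is the sum of $\pi(\tau_j)$ over the non-repeats $j<i$, so $\sum_i\mu_i=W$. Moreover,
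\[
\E[e^{-\rho_i}\mid\tau_1,\dots,\tau_{i-1}]=1-(1-1/e)\mu_i\le e^{-0.6\mu_i}.
\]
Hence $\E[\exp(0.6W-\sum_i\rho_i)]\le1$. On the event in the claim, the exponent exceeds $3\lambda-2\lambda=\lambda$. Apply Markov's inequality.
\end{proof}

Let $y=M_f(\db)$. Let $y^\circ=(H,U)$ be a uniformly random pair, independent of $\db$.

\begin{claim}
\label{clm:hide}
For every $S\subseteq[n]$ with $|S|\le\lambda$ and every function $\psi$ with values in $[-1,1]$,
\[
\bigl|\E[\ind_G\,\psi(y,\db_S)]-\E[\ind_G\,\psi(y^\circ,\db_S)]\bigr|\le2^{-2n}.
\]
\end{claim}

\begin{proof}
Consider a tag vector for which $G$ holds. Let $J$ be the set of non-repeats $j<n$ outside $S$, and let $q=|J|$. Then $q\ge n-4\lambda\ge n/2$. By the AM--GM inequality, $\prod_{j\in J}(n-j)\pi(\tau_j)\le(5\lambda/q)^q$. Also $\prod_{j\in J}(n-j)\ge q!\ge(q/e)^q$. Therefore
\[
\prod_{j\notin S}\pi(\tau_j)\le\left(\frac{5e\lambda}{q^2}\right)^q\le\left(20e\cdot2^{-b}\right)^q\le2^{-(b-6)(n-4\lambda)}\le2^{-n(b-14)}.
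\]
The last step uses $b\le2\log n$ and $\lambda\le n/\log n$.

Now condition on $\db_S$. The vector $V$ contains all the tags, and the tags outside $S$ are still independent with distribution $\pi$. So $\Pr[G\text{ and }V=v\mid\db_S]\le2^{-n(b-14)}$ for every $v$. Apply Lemma~\ref{lem:lhl} with $\kappa=n(b-14)=\ell+4n$, and average over $\db_S$.
\end{proof}

\subsection{Security of one run and insecurity of several}

To handle high weights, Cohen and Nissim keep half of the rows out of the computation. That would cost us a constant factor. We use a moment argument instead, as in tail bounds under limited independence~\cite{BR94}. The following standard estimate is proved in Appendix~\ref{app:moment}.

\begin{lemma}
\label{lem:moment}
If $k\ge2$ is even and $Z$ is binomial with mean $\mu\ge16k$, then $\E\bigl[\bigl(\frac{Z-\mu}{\mu-1}\bigr)^k\bigr]\le2^{1-k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
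Let $p_y$ be the adversary's predicate on input $y$.

\emph{Low weights.} The predicate $p_\bot$ is fixed, so the case $y=\bot$ contributes at most $nw$. By Claim~\ref{clm:certify}, the case in which $y\ne\bot$ and $G$ fails contributes at most $e^{-\lambda}$. For each $i$, Claim~\ref{clm:hide} with $S=\{i\}$ gives
\[
\Pr[G,\ \weight_D(p_y)\le w,\ p_y(x_i)=1]\le w+2^{-2n}.
\]
Sum over $i$ and use $n2^{-2n}\le e^{-\lambda}$. This proves (a) and the low-weight half of (b).

\emph{High weights.} Let $w=\omega(\log n/n)$ and $\lambda=\omega(\log n)$. The case $y=\bot$ contributes at most $n(1-w)^{n-1}=\negl(n)$. By Claim~\ref{clm:certify}, it remains to bound the probability that $G$ holds and the adversary succeeds.

Let $k$ be the largest even integer that is at most $\min(\lambda,nw/16)$, so that $k=\omega(\log n)$. For a predicate $p$ of weight at least $w$, let $\mu=n\cdot\weight_D(p)$ and
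\[
\Phi(p,\db)=\left(\frac{\sum_i(p(x_i)-\mu/n)}{\mu-1}\right)^k .
\]
For other predicates let $\Phi=0$. Then $\Phi\ge0$, and $\Phi(p_y,\db)=1$ whenever the adversary succeeds. Expanding the power writes $\Phi(p_y,\db)$ as a sum of $n^k\le2^n$ terms. Each term lies in $[-1,1]$ and depends only on $y$ and a fixed set of at most $k\le\lambda$ rows. Applying Claim~\ref{clm:hide} to each term,
\[
\Pr[G\text{ and success}]\le\E[\ind_G\,\Phi(p_y,\db)]\le\E[\ind_G\,\Phi(p_{y^\circ},\db)]+2^{-n}\le\E[\Phi(p_{y^\circ},\db)]+2^{-n}.
\]
Since $y^\circ$ is independent of $\db$, Lemma~\ref{lem:moment} bounds this by $2^{1-k}+2^{-n}=\negl(n)$. This proves (b).

\emph{Recovery.} Under $U_d$, each row is a repeat with probability at most $n2^{-b}$, whatever the earlier rows are. So the number of repeats is dominated by a binomial variable of mean $\lambda$. By a Chernoff bound, it exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. Otherwise no run returns $\bot$, and the $t$ runs give $t\ell$ uniformly random linear equations in $V$. Their matrix has a nonzero kernel with probability at most $2^{nb+h-t\ell}\le2^{-tn}$. When the kernel is zero, Gaussian elimination recovers $V$, and with it $f(\db)$.
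\end{proof}

\begin{corollary}
\label{cor:lower}
Let $t\ge2$, $1\le r\le n$ and $m=\omega(\log n)$ be integer functions of $n$ with
\[
rm\le(t-1)\,n\,(L(n)-\omega(1)).
\]
There is a polynomial-time PSO-secure mechanism on $X=\zo^m$ with the following property. For $D=U_m$, an efficient adversary who sees $t$ independent runs recovers the first $r$ rows, and isolates each by a predicate of weight $2^{-m}$, with probability $1-\negl(n)$.

In particular, two runs suffice to single out $r$ rows at negligible weight for any $r=o(n)$, and any $t=\omega(1)$ runs suffice to fully single out.
\end{corollary}

\begin{proof}
Write the $\omega(1)$ term as $2g(n)$. Decreasing $g$ if necessary, assume $g\le\log\log n$. Take $b=\lfloor L(n)-g\rfloor$, so that $2^g\log n\le\lambda\le2^{g+1}\log n$. Let $f(\db)=(x_1,\dots,x_r)$. For large $n$ we have $b\le m$ and
\[
(t-1)nb-19tn\ \ge\ (t-1)n(b-38)\ \ge\ rm .
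\]
So parts (b) and (c) of Theorem~\ref{thm:lower} apply. The adversary outputs the predicates ``$x=x_i$'' for $i\le r$. They isolate unless two rows are equal, which has probability at most $n^2 2^{-m}$.

For the last two statements, take $m=\lfloor n\log n/r\rfloor$ in the first case. In the second, take $r=n$ and $m=(t-1)\lfloor\log n\rfloor$.
\end{proof}

\begin{remark}
\label{rem:tight}
The dependence of Theorem~\ref{thm:main}(a) on its parameters is also tight. Let $t\ge2$ be constant, let $\delta\ge2^{-\sqrt n}$ be negligible, and let $0<w_j\le\delta/(4n)$. Put
\[
v^*=\left(\frac{\log(1/\delta)}{n^2}\right)^{(t-1)n}\prod_{j=1}^tw_j .
\]
With $s=\lceil2n^2/\ln(1/\delta)\rceil$ we have $\delta^*\le st(\sqrt\delta+\delta)$. So every composition of $(w_j,\delta)$-secure mechanisms is $(2^{-O(n)}v^*,\negl(n))$-secure.

Conversely, let the rows be sufficiently long, and choose $b$ with $\ln(4/\delta)\le\lambda\le2\ln(4/\delta)$. Let $f(\db)$ be the first $(t-1)nb-19tn$ bits of $x_1$. Let $M_j$ publish $M_f(\db)$ together with its own block of $a_j=\lfloor\log(\delta/(4nw_j))\rfloor$ further bits of $x_1$. As that block ranges over its $2^{a_j}$ values, the predicates of weight at most $w_j$ that an adversary outputs have a union of weight at most $\delta/(4n)$. By Theorem~\ref{thm:lower}(a), $M_j$ is therefore $(w_j,\delta)$-secure. On uniform data, the composition isolates $x_1$ at weight $2^{O(n)}v^*$ with probability $1-\negl(n)$.
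\end{remark}

\section{How many counts are PSO secure?}
\label{sec:counts}

Let $M_\#^k$ be the interactive mechanism that receives $k$ adaptively chosen predicates $q$ and answers each with the exact count $\sum_iq(x_i)$.

\begin{theorem}
\label{thm:counts}
\begin{enumerate}
\item[(a)] If $k=O(\log n)$, then $M_\#^k$ is low-weight PSO secure.
\item[(b)] If $k=O(\log n/\log\log n)$, then $M_\#^k$ is PSO secure.
\item[(c)] If $k=\omega(\log n/\log\log n)$ and $d\ge\log n+3$, then $M_\#^k$ is not PSO secure. For $D=U_d$, a fixed list of at most $k$ counts allows isolation by a predicate of weight $\omega(\log n/n)$ with probability $1-\negl(n)$.
\end{enumerate}
\end{theorem}

Part~(a) is tight by~\cite[Theorem~4.6]{CN19}.

\subsection{Security of few counts}

\begin{lemma}
\label{lem:counts}
For all $\A$, $D$ and $w\in[0,1]$, we have $\Succ^{\A,M_\#^k}_{\le w}(n,D)\le n2^kw$. Moreover, for every integer $u$ with $1\le u\le(n-1)w/2$,
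\[
\Succ^{\A,M_\#^k}_{\ge w}(n,D)\le(2u+1)^{k+1}\,2^{-u}.
\]
\end{lemma}

\begin{proof}
A \emph{transcript} $y$ is a sequence of $k$ answers. Each query is determined by the earlier answers, and the whole transcript determines the adversary's predicate $p_y$. Let $y(\db)$ be the transcript produced by $\db$.

For the first bound, fix all rows except $x_i$. Given the earlier answers, each answer has at most two possible values, so at most $2^k$ transcripts can occur. Those of their predicates that have weight at most $w$ have a union of weight at most $2^kw$, and this union does not depend on $x_i$. Sum over $i$.

For the second bound, call the success probability $\alpha$. Draw $\db\sim D^n$ and $u$ further independent rows from $D$. For a set $S\subseteq[n]$ of size $u$, let $E_S$ be the event that $p_{y(\db)}$ has weight at least $w$, isolates a row whose index is outside $S$, and is satisfied by all $u$ further rows. Then
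\begin{equation}
\label{eq:swap}
\sum_S\Pr[E_S]\ \ge\ \binom{n-1}{u}w^u\alpha\ \ge\ \left(\frac{(n-1)w}{u}\right)^u\alpha\ \ge\ 2^u\alpha .
\end{equation}

Say that a transcript is \emph{close} to a dataset if each of its answers is within $u$ of the count of the corresponding query on that dataset. Choosing the answers one at a time shows that at most $(2u+1)^k$ transcripts are close to any dataset. Let $F_S$ be the set of datasets that have a close transcript $y$ for which $p_y$ is satisfied by exactly $u+1$ rows, including all rows indexed by $S$. Each dataset belongs to $F_S$ for at most $(u+1)(2u+1)^k$ sets $S$.

Let $\db'$ be obtained from $\db$ by putting the further rows in the positions $S$. Then $\db'\sim D^n$, and $y(\db)$ is close to $\db'$. Hence $E_S$ implies $\db'\in F_S$, and
\[
\sum_S\Pr[E_S]\le\sum_SD^n(F_S)\le(u+1)(2u+1)^k .
\]
Comparing with~\eqref{eq:swap} proves the bound.
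\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counts}(a) and (b)]
Part (a) follows from the first bound of Lemma~\ref{lem:counts}. For (b), let $w=\omega(\log n/n)$ and take $u=\lfloor\min((n-1)w/2,\ \log^2n)\rfloor$. Then $2^{-u}$ is negligible, while $(2u+1)^{k+1}=2^{O((k+1)\log\log n)}=n^{O(1)}$.
\end{proof}

\subsection{Coin weighing enables singling out}

The attack uses $k$ counts to learn how many rows lie in each of $\Theta(k\log k)$ small cells. The following form of coin weighing is known~\cite{ER63,GK00}. Appendix~\ref{app:coins} gives the short probabilistic proof.

\begin{lemma}
\label{lem:coins}
For large $k$ and $N=\lfloor k\log k/16\rfloor$, there is a matrix $Q\in\zo^{k\times N}$ such that the map $a\mapsto Qa$, over the integers, is injective on nonnegative integer vectors with $\sum_ia_i\le N/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counts}(c)]
By discarding queries, assume $k\le\log n$. Then $N=\omega(\log n)$ and $N\le n$. Choose $N$ distinct prefixes of length $\lceil\log4n\rceil\le d$. They define disjoint \emph{cells} in $X$, all of the same weight, which lies between $1/(8n)$ and $1/(4n)$. The $j$th query is the union of the cells selected by row $j$ of $Q$. The answers form the vector $Qa$, where $a_i$ is the number of rows in cell $i$.

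The total $Z=\sum_ia_i$ is binomial with mean between $N/8$ and $N/4$. By a Chernoff bound, $N/16\le Z\le N/2$ except with probability $e^{-\Omega(N)}$. Condition on such a value of $Z$. The adversary can then recover $a$, and at least $N/2$ cells are empty.

The $Z$ rows fall into independent uniform cells. If no cell holds exactly one row, then they occupy at most $c=\lfloor Z/2\rfloor$ cells. Since $c\le N/4$ and $c=\Omega(N)$, this has probability at most
\[
\binom Nc\left(\frac cN\right)^{2c}\le\left(\frac{ec}N\right)^c\le\left(\frac e4\right)^c=e^{-\Omega(N)}.
\]
Otherwise the adversary outputs the union of all empty cells and one cell that holds a single row. This predicate isolates, and its weight is at least $N/(16n)=\omega(\log n/n)$.
\end{proof}

\appendix

\section{Omitted proof from Section~\ref{sec:prelim}}
\label{app:lhl}

\begin{proof}[Proof of Lemma~\ref{lem:lhl}]
Let $\nu(v)=\Pr[G\text{ and }V=v]$, $a=\Pr[G]$, and $\nu_H(c)=\sum_{v:Hv=c}\nu(v)$. Two distinct vectors have the same image under $H$ with probability $2^{-\ell}$. Hence
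\[
\E_H\sum_c\bigl(\nu_H(c)-a2^{-\ell}\bigr)^2=(1-2^{-\ell})\sum_v\nu(v)^2\le2^{-\kappa}.
\]
The difference in the lemma is at most $\E_H\sum_c|\nu_H(c)-a2^{-\ell}|$. By Cauchy--Schwarz, this is at most $2^{\ell/2}\,2^{-\kappa/2}$.
\end{proof}

\section{Omitted proof from Section~\ref{sec:lower}}
\label{app:moment}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
For $|\theta|\le1$ we have $\E[e^{\theta(Z-\mu)}]\le\exp(\mu(e^\theta-1-\theta))\le e^{\mu\theta^2}$. For $\theta>0$ and real $a$ we have $|a|^k\le(k/(e\theta))^k(e^{\theta a}+e^{-\theta a})$. Taking $\theta=\sqrt{k/\mu}$ gives $\E[(Z-\mu)^k]\le2(k\mu)^{k/2}$. Since $\mu-1\ge\mu/2$, the expectation in the lemma is at most $2(4k/\mu)^{k/2}\le2^{1-k}$.
\end{proof}

\section{Omitted proof from Section~\ref{sec:counts}}
\label{app:coins}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
It suffices to find $Q$ with $Qv\ne0$ for every nonzero integer vector $v$ with $\|v\|_1\le N$. Such a vector with $j$ nonzero entries is specified by its support, its signs and its magnitudes. So there are at most $\binom Nj2^j\binom Nj\le\min(8^N,(2N^2)^j)$ of them.

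Choose $Q$ uniformly. By the Erd\H{o}s--Littlewood--Offord inequality~\cite{Erd45}, a uniformly random subset of $j$ nonzero real numbers has any given sum with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\le\min(1/2,\,j^{-1/2})$. The $k$ rows of $Q$ are independent. Separating $j\le\sqrt N$ from $j>\sqrt N$, the probability that some $v$ has $Qv=0$ is at most
\[
\sqrt N\,(2N^2)^{\sqrt N}\,2^{-k}+N\,8^N\,N^{-k/4}.
\]
The first term tends to zero because $\sqrt N\log N=o(k)$. For large $k$ we have $N\ge k$, so $k\log N\ge16N$ and the second term is at most $N2^{-N}$.
\end{proof}

\end{document}
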